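# Bounds on the Injection Frequency That Guarantees Global Observability of Loaded Synchronous Machine Drives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signal injection is known to restore the local observability of sensorless synchronous machines. This paper examines how far that result can be made global. The complete unsaturated model is used, with known parameters, viscous friction, a known nonzero constant load and an explicit limit on the currents. For wound-rotor machines, and for permanent-magnet machines with $L_d\ge L_q$, any nonconvergent current determines the rotor trajectory. For permanent-magnet machines with $L_d<L_q$ this is false. For every load in an explicit range, two periodic trajectories more than $60$ electrical degrees apart are constructed that have identical voltages and currents. Their frequency is just above an electromechanical frequency $\Omega_*$. Conversely, every periodic trajectory with nonconstant currents and frequency at least $4\Omega_*$ is globally observable.

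## I. Introduction

A sensorless drive infers the rotor position from voltages and currents. Near standstill, an alternating signal is usually injected for this purpose.

The usual justification relies on the rank criterion of [1], which was applied to the permanent-magnet synchronous machine (PMSM) in [2]. Koteich, Maloum, Duc and Sandou [3] treat the wound-rotor machine (WRSM) and the other synchronous machines together. They obtain the local condition $\omega\ne\dot\theta_{\mathcal O}$, where $\theta_{\mathcal O}$ is the phase of an *observability vector*, and propose an injection that makes this vector vibrate. Their analysis stops at the first derivative of the currents, so the mechanical equation plays no part. It gives no threshold on the injection frequency.

A global analysis requires the indistinguishable dynamics. These were studied for induction machines in [4], and such a study is called for in [5] for the PMSM. Indistinguishable steady states under unknown load are exhibited in [6], and the non-salient PMSM with unknown resistance is treated in [7]. For the salient PMSM, Li, Nahid-Mobarakeh and Emadi [8] show that the speed–position pair is not globally observable, with at most four indistinguishable pairs. On the other hand, globally convergent observers are reported in [9], [10] under persistent excitation and a small-current assumption.

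The question addressed here is whether an ambiguity can last forever under sustained excitation, when both candidate rotors must obey Newton's law with the same load. To the author's knowledge, it has not been answered.

The answer is expressed by a *critical frequency* $\Omega_c$, above which every periodic trajectory with nonconstant currents is globally observable, whatever its waveform. Let

$$\Omega_*=p\,\psi_r\sqrt{\frac{3}{2J\,|L_d-L_q|}},\tag{1}$$

where $p$ is the number of pole pairs, $\psi_r$ the magnet flux and $J$ the inertia. With positive friction, a nonzero constant load and the current limit (4), the results are as follows.

| Machine | Load | Critical frequency |
|---|---|---|
| WRSM | known | $\Omega_c=0$ |
| PMSM, $L_d\ge L_q$ | known | $\Omega_c=0$ |
| PMSM, $L_d<L_q$ | known, in the range (5) | $\Omega_*<\Omega_c\le4\Omega_*$ |
| PMSM, $L_d>L_q$ | unknown, true value in the range (5) | $\Omega_c=\infty$ |

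The main result is the lower bound in the third line, which concerns the usual interior-magnet design. The trajectories that prove it satisfy the condition of [3] at all but two instants per period. They also satisfy the excitation hypothesis of [9], [10]. Yet no observer can converge on both.

Section II contains the definitions and tools, and Section III the models. The results are derived in Section IV and evaluated for a laboratory motor in Section V.

## II. Observability Theory

### A. Problem statement

A *trajectory* is a solution of the model of Section III on $[0,\infty)$ with continuous voltages. Its voltages and currents are measured exactly, and its electrical position $\theta$ is sought modulo $2\pi$. All parameters are known. So is the load, except in Section IV-G.

### B. Definitions

*a) Indistinguishability:* Two trajectories are indistinguishable if their voltages and currents agree for all $t\ge0$. They are distinct if their positions differ modulo $2\pi$ at some time.

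*b) Global observability:* A trajectory is globally observable if no distinct trajectory is indistinguishable from it.

*c) Periodic trajectory:* A trajectory is periodic if its currents and $e^{j\theta}$ have a common period. Its frequency is $2\pi/T$, where $T$ is the least such period.

*d) Critical frequency:* $\Omega_c$ is the supremum of the frequencies of the periodic trajectories that satisfy the current limit (4), have nonconstant currents and are not globally observable. It is zero if there are none. A lower bound on $\Omega_c$ thus concerns the worst waveform; it does not say that every slower injection fails.

### C. Two elementary lemmas

For $a>0$, write $\mathcal D_az=\ddot z+a\dot z$. Let $\operatorname{osc}z=\sup z-\inf z$. The first lemma is a standard approximate maximum principle.

**Lemma 1.** *If $z$ is bounded and $C^2$ on $[0,\infty)$, there are times $t_n\to\infty$ with $z(t_n)\to\limsup z$ and $\limsup\mathcal D_az(t_n)\le0$. There are also times $t_n\to\infty$ with $z(t_n)\to\liminf z$ and $\liminf\mathcal D_az(t_n)\ge0$.*

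*Proof.* Choose $r_n\ge n$ with $z(r_n)\to\limsup z$, and let $t_n$ maximize $z(t)-(t-r_n)^2/n$. Then $z(t_n)\ge z(r_n)$ and $|t_n-r_n|\le\sqrt{n\operatorname{osc}z}$. For large $n$ the maximum is interior, so $\dot z(t_n)=2(t_n-r_n)/n\to0$ and $\ddot z(t_n)\le2/n$. The second claim follows by considering $-z$. ∎

**Lemma 2.** *If $z$ is $C^2$ and $T$-periodic, then $\operatorname{osc}z\le\frac{T^2}{4}\max(\pm\mathcal D_az)$ for either sign.*

*Proof.* The function $h=\mathcal D_az$ has zero mean. Hence

$$\dot z(t)=\int_0^T\big[\Gamma(r)-\Gamma(T/2)\big]h(t-r)\,dr,\qquad \Gamma(r)=\frac{e^{-ar}}{1-e^{-aT}}.$$

The bracket has $L^1$ norm $\tanh(aT/4)/a\le T/4$. Therefore $2\operatorname{osc}z\le\|\dot z\|_1\le\frac T4\|h\|_1$. The zero mean also gives $\|h\|_1\le2T\max(\pm h)$. ∎

### D. Bifurcation theorem

Hopf's theorem is used in the following form [11]. Let a smooth system $\dot z=f(z,\vartheta)$ have a smooth branch of equilibria $z_e(\vartheta)$. Suppose that at $\vartheta_0$ the only eigenvalues on the imaginary axis are a simple pair $\pm j\Omega_0\ne0$, and that their real part has nonzero derivative in $\vartheta$. Then, for small $\alpha>0$, there are parameters $\vartheta_\alpha\to\vartheta_0$ and periodic solutions of frequency $\Omega_\alpha\to\Omega_0$ such that

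$$z(t)=z_e(\vartheta_\alpha)+\alpha\operatorname{Re}\big(Ve^{j\Omega_\alpha t}\big)+o(\alpha)\tag{2}$$

uniformly in $t$. Here $V$ is an eigenvector for $j\Omega_0$.

## III. Synchronous Machine Model

### A. State-space model of the WRSM

The model of [3] is written with the complex stator current $i=i_\alpha+ji_\beta=(i_d+ji_q)e^{j\theta}$ and the complex stator voltage $v$. Put $L_\delta=L_d-L_q$, and let $\psi_a=L_\delta i_d+M_fi_f$ be the active flux [12]. Then

$$\begin{aligned}
\dot\lambda&=v-R_si,&\lambda&=L_qi+\psi_ae^{j\theta},\\
\dot\lambda_f&=v_f-R_fi_f,&\lambda_f&=L_fi_f+M_fi_d,\\
\mathcal D_b\theta&=K\psi_ai_q-\tau,&\omega&=\dot\theta,
\end{aligned}\tag{3}$$

where $b=f_v/J$, $K=3p^2/(2J)$ and $\tau=pT_l/J$. Throughout, the friction coefficient $f_v$ is positive and the load torque $T_l$ is a nonzero constant.

### B. State-space model of the PMSM

The field equation is dropped and $M_fi_f$ is replaced by the constant $\psi_r>0$. The observability vector of [3] is then $\psi_a+jL_\delta i_q$, and $\theta_{\mathcal O}$ is its argument. The reluctance machine ($\psi_r=0$) is not considered.

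### C. Operating range

A trajectory is *admissible* if its currents are bounded and

$$\inf_t\big(M_fi_f-|L_\delta i|\big)>0\quad\text{(WRSM)},\qquad |L_\delta i|\le\psi_r/4\quad\text{(PMSM)}.\tag{4}$$

Only measured signals appear in (4). A trajectory indistinguishable from an admissible one is therefore admissible, and both have positive active flux.

The examples for the salient PMSM are built for loads in the range

$$\frac{f_v\Omega_*}{2p}\le|T_l|\le\frac{3p\,\psi_r^2}{16\,|L_\delta|}.\tag{5}$$

## IV. Synchronous Machine Observability

### A. Indistinguishable dynamics

Consider two distinct, admissible, indistinguishable trajectories. Write

$$\theta_{1,2}=\sigma\pm\delta,\qquad s=\sin\delta,\qquad c=\cos\delta,\qquad ie^{-j\sigma}=i_x+ji_y.$$

With the upper sign for the first trajectory, $i_d=ci_x\pm si_y$ and $i_q=ci_y\mp si_x$. The active fluxes are $m\pm n$, where

$$m=L_\delta ci_x+M_fi_f,\qquad n=L_\delta si_y.$$

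By (4), $m-|n|$ has a positive lower bound.

The two stator fluxes have the same derivative, so their difference $2je^{j\sigma}(ms-jnc)$ is constant. If $s$ vanished at one instant, this constant would be zero. Then $ms\equiv0$ and the trajectories would coincide.

One may therefore take $0<\delta<\pi$. After a fixed rotation of the stator axes,

$$ms+jnc=\rho_0e^{j\sigma},\qquad |\sigma|<\pi/2,\tag{6}$$

with a constant $\rho_0>0$. The half-sum and half-difference of the mechanical equations are

$$\mathcal D_b\sigma=K(mci_y-nsi_x)-\tau,\qquad \mathcal D_b\delta=K(nci_y-msi_x).\tag{7}$$

### B. WRSM observability condition

The difference of the field fluxes is also constant. Hence $h=si_y$ and $n=L_\delta h$ are constants. If $h=0$, then (6) gives $\sigma=0$ and (7) gives $\tau=0$, which is excluded.

Thus $h\ne0$, and both $s=h/i_y$ and $\cos\sigma=ms/\rho_0$ are bounded away from zero. It follows that $\delta$ stays in a compact interval on which

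$$\sigma=\arcsin(nc/\rho_0),\qquad m=\rho_0\cos\sigma/s$$

are analytic functions of $\delta$. Eliminating $i_x$ from (7) gives

$$m(\mathcal D_b\sigma+\tau)-n\mathcal D_b\delta=Kh(m^2-n^2)\,c/s.\tag{8}$$

If $n=0$, this reads $\tau=K\rho_0hc/s^2$. Since $c/s^2$ is strictly monotone, $\delta$ is constant.

If $n\ne0$, put $\gamma(\delta)=n/m$. This function has constant sign, is bounded away from zero, and satisfies $d\sigma/d\delta=-\gamma$. Equation (8) becomes

$$2\gamma\mathcal D_b\delta+\gamma'\dot\delta^2=P(\delta),\qquad P=\tau-Khm(1-\gamma^2)c/s.\tag{9}$$

Let $U$ be a primitive of $-\operatorname{sign}(\gamma)P$. Then

$$\frac{d}{dt}\Big(|\gamma|\dot\delta^2+U(\delta)\Big)=-2b|\gamma|\dot\delta^2 .$$

So $\dot\delta$ is bounded and square integrable, and $\ddot\delta$ is bounded by (9). Consequently $\dot\delta\to0$ and $U(\delta)$ converges.

The limit set of $\delta$ is an interval on which $U$ is constant. By analyticity it is a point, unless $U$ is constant everywhere. In the latter case $\dot\delta$ decays exponentially, so $\delta$ converges as well. By (9), $\ddot\delta$ then has a limit, which must be zero.

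In all cases $\delta$ converges and $\mathcal D_b\delta\to0$. Hence $\sigma$, $m$ and $i_y$ converge. So does $i_x$, by (7), and finally $i_f$. This proves the following.

**Theorem 1.** *An admissible WRSM trajectory is globally observable whenever $(i,i_f)$ does not tend to a constant. In particular, $\Omega_c=0$.*

Under the standing assumptions, a sustained field injection as in [3] thus gives global observability at any frequency.

### C. Reduced equations of the salient PMSM

For $L_\delta\ne0$, measure time in units of $1/\Omega_*$ and set

$$u=x+jy=\frac{L_\delta}{\psi_r}(i_x+ji_y),\qquad \varepsilon=\operatorname{sign}L_\delta,\qquad a=\frac b{\Omega_*},\qquad \ell=\frac{2L_\delta T_l}{3p\psi_r^2}.$$

Condition (4) is $|u|\le1/4$, and (5) is $a/2\le|\ell|\le1/8$. With $\rho=\rho_0/\psi_r$, equations (6) and (7) become

$$s(1+cu)=\rho e^{j\sigma},\tag{10}$$

$$\mathcal D_a\sigma=\varepsilon(F-\ell),\qquad\mathcal D_a\delta=\varepsilon G,\tag{11}$$

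where $F=y(c+x\cos2\delta)$ and $G=s\,[c(y^2-x^2)-x]$.

Where $sc\ne0$, equation (10) determines $u$, and (11) is an analytic system in $(\sigma,\delta)$. Conversely, each solution of that system yields two indistinguishable trajectories: take $i=\psi_rue^{j\sigma}/L_\delta$ and define $v$ by (3).

For $c\ne0$, introduce

$$X+jY=1+cu,\qquad w=\tan^2\delta,\qquad\xi=x/c,\qquad g=y^2-x^2-\xi.$$

Then

$$F=Y\,[X-w(X-1)],\qquad G=\frac sc\,(Y^2-X^2+X)=scg.\tag{12}$$

By (10), $\partial_\sigma(X,Y)=(-Y,X)$ and $\partial_\delta(X,Y)=-(c/s)(X,Y)$. Differentiating (12) gives

$$\begin{aligned}
F_\sigma=G_\delta&=A:=X^2-Y^2+s^2g,\\
G_\sigma&=sy\,(4X-1),\\
F_\delta&=(y/s)\,(s^2-2Xc^2-2s^4\xi).
\end{aligned}\tag{13}$$

The squared modulus of (10) gives

$$2\xi+|u|^2=\frac{\rho^2-s^2}{s^2c^2}=\frac1{s^2}+\frac{\rho^2-1}{s^2c^2}.\tag{14}$$

The following facts hold along any admissible pair.

**(F1)** By (10), $s\ge4\rho/5$ and $|\sin\sigma|\le|c|/4$. If $\rho\ne1$, then $c$ is bounded away from zero. In that case one may assume $c>0$, because (10) and (11) are invariant under $(\delta,u)\mapsto(\pi-\delta,-u)$.

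**(F2)** If $\rho\ge1$ and $c\ne0$, then (14) gives $\xi\ge15/32$. Hence $g<-1/3$.

**(F3)** If $\rho\le1$ and $c\ne0$, then $\xi\le5/8$ and $g\ge-11/16$. Indeed, $\xi\le1/(4|c|)$ suffices when $|c|\ge2/5$. Otherwise (14) gives $\xi\le1/(2s^2)<25/42$.

**(F4)** If $\rho=1$, then $|x|\le\frac58|c|$ at all times. On the closure of $\{t:c\ne0\}$ this follows from (F2) and (F3). On the complement, $\delta$ is locally constant and $x=-G=0$. Consequently $|F|\le|c|$ and, using (F2) and (F3) again, $|G|\le\frac{11}{16}|c|$.

### D. PMSM observability condition for $L_d\ge L_q$

If $L_\delta=0$, then (6) makes $\sigma$ and $\delta$ constant. Equations (7) give $i_x=0$ and $K\psi_rci_y=\tau\ne0$, so the current is constant. Suppose from now on that $\varepsilon=1$.

*1) Case $\rho\ge1$.* By (F1) and (F2), $\mathcal D_a\delta$ has the sign of $\delta-\pi/2$ for $c\neq0$, with modulus at least $4|c|/15$. Lemma 1 then excludes both $\limsup\delta>\pi/2$ and $\liminf\delta<\pi/2$. Thus $c\to0$, which forces $\rho=1$. Now (F4) gives $\mathcal D_a\sigma\to-\ell\ne0$. This contradicts Lemma 1 for the bounded function $\sigma$.

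*2) Case $\rho<1$.* The argument is a small-gain comparison of upper and lower limits, in the spirit of [13]. Use the coordinates $\sigma$ and $\eta=s/\rho$, and write $S=\sin\sigma$, $C=\cos\sigma$. Then

$$F=\frac S{\eta^2}\,[C-w(C-\eta)],\qquad G=\frac{sC}{c\eta^2}\,[\eta-E(\sigma)],\qquad E=2C-\frac1C.$$

Let $\mathcal B=[\sigma_-,\sigma_+]\times[\eta_-,\eta_+]$ be the box formed by the lower and upper limits as $t\to\infty$. Apply Lemma 1 to $\delta$ and to $\sigma$, and pass to subsequences. This gives $\sigma_a,\sigma_b\in[\sigma_-,\sigma_+]$ and $\eta_a,\eta_b\in[\eta_-,\eta_+]$ with

$$E(\sigma_b)\le\eta_-\le\eta_+\le E(\sigma_a),\qquad F(\sigma_+,\eta_a)\le\ell\le F(\sigma_-,\eta_b).\tag{15}$$

Let $\nu=\max_{\mathcal B}|S|\le1/4$. On $\mathcal B$,

$$0\le1-E=S^2\Big(\frac1C+\frac1{1+C}\Big)\le1.6\nu^2,\qquad |E'|=|S|\Big(2+\frac1{C^2}\Big)\le3.1\nu.$$

Hence $C$, $E$ and $\eta$ all lie in $[1-1.6\nu^2,1]\subset[0.9,1]$.

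The quantity $c^2=1-\rho^2\eta^2$ therefore varies by at most $3.2\nu^2$ on $\mathcal B$. Its maximum is at least $16\nu^2$, by (F1). So $c^2\ge12.8\nu^2$, that is, $(1+w)\nu^2\le5/64$ throughout $\mathcal B$.

Using $dw/d\eta=2w(1+w)/\eta$, one obtains on $\mathcal B$

$$F_\sigma=\frac{1-2S^2-wC(E-\eta)}{\eta^2}\ge1-2(1+w)\nu^2\ge\frac{27}{32},$$

$$\nu|F_\eta|=\frac{\nu|S|}{\eta^3}\,\big|w\eta-2C-2w^2(C-\eta)\big|\le\frac{2(1+w)\nu^2}{0.729}<0.22.$$

The second line uses $2w^2|C-\eta|\le3.2w^2\nu^2\le w/4$. Inserting these bounds in (15) gives

$$\tfrac{27}{32}(\sigma_+-\sigma_-)\le\max_{\mathcal B}|F_\eta|\,(\eta_+-\eta_-)\le3.1\times0.22\,(\sigma_+-\sigma_-).$$

Since $0.682<27/32$, it follows that $\sigma_+=\sigma_-$, and then $\eta_+=\eta_-$. By (10) the current converges. This proves the following.

**Theorem 2.** *If $L_d\ge L_q$, an admissible PMSM trajectory is globally observable whenever $i$ does not tend to a constant. In particular, $\Omega_c=0$.*

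### E. Upper bound for $L_d<L_q$

Let the first trajectory be periodic, with normalized period $T\le\pi/2$. The two vectors $\psi_ae^{j\theta}$ differ by a constant and both active fluxes are positive. So the second trajectory is also $T$-periodic, and so are $\sigma$ and $\delta$. In particular, $G$ and $F-\ell$ have zero mean. Note that

$$\frac{T^2}4\cdot\frac{11}{16}<\frac37 .$$

*1) Case $\rho>1$.* By (F1) and (F2), $G$ never vanishes, which is impossible.

*2) Case $\rho=1$.* By (F2), $c$ must vanish somewhere. Lemma 2 and (F4) give $\max|c|\le\operatorname{osc}\delta\le\frac37\max|c|$. Thus $c\equiv0$ and $F\equiv0$, contradicting $\ell\ne0$.

*3) Case $\rho<1$.* Put $\mu=\max_t sc>0$. Lemma 2 and (F3) give $\operatorname{osc}\delta\le3\mu/7$. The derivatives of $sc$, $s^2$ and $\log s$ with respect to $\delta$ are bounded in modulus by $1$, $2sc$ and $1/(sc)$. Therefore

$$sc\ge\tfrac47\mu,\qquad\operatorname{osc}s^2\le\tfrac67\mu^2,\qquad\frac{\max s}{\min s}\le e^{3/4}<3.$$

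At a zero of $G$ one has $X(X-1)=Y^2$, so $X\ge1$ and $s\le\rho$. Hence $\rho^2-s^2\ge-\frac67\mu^2$ at all times, and (14) gives $2\xi+|u|^2\ge-21/8$. Together with (F3), this shows that $|\xi|\le3/2$ and $|g|\le3/2$. By (13), along the orbit,

$$|A|\le4,\qquad|G_\sigma|\le s,\qquad|F_\delta|\le1/s.$$

For a $T$-periodic function $z$ of zero mean, Parseval's identity gives $\|\mathcal D_az\|_2\ge(2\pi/T)^2\|z\|_2\ge16\|z\|_2$. Differentiating (11) in time and applying this to $\dot\sigma$ and $\dot\delta$ yields

$$12\|\dot\sigma\|_2\le\frac{\|\dot\delta\|_2}{\min s},\qquad12\|\dot\delta\|_2\le(\max s)\,\|\dot\sigma\|_2.$$

Since $144>3$, both norms vanish, and the current is constant. This proves the following.

**Theorem 3.** *If $L_d<L_q$, every admissible periodic PMSM trajectory with nonconstant currents and frequency at least $4\Omega_*$ is globally observable. In particular, $\Omega_c\le4\Omega_*$.*

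### F. Lower bound for $L_d<L_q$

*1) A criterion for oscillation.* Let the constants in (10) and (11) depend smoothly on a parameter $\vartheta$. Consider a smooth branch of equilibria with $sc\ne0$, $|u|<1/4$ and $\varepsilon A<0$. Put $H=-F_\delta G_\sigma/|A|$, and suppose that

$$H(\vartheta_0)=a^2,\qquad H'(\vartheta_0)\ne0.\tag{16}$$

By (13), the eigenvalues $\zeta$ of the linearized system solve

$$\zeta^2+a\zeta+|A|=\pm j\sqrt{|A|H}.$$

At $\vartheta_0$ they are $\pm j\sqrt{|A|}$ and $-a\pm j\sqrt{|A|}$. Separating real and imaginary parts shows that $\kappa=\operatorname{Re}\zeta$ satisfies

$$H=(2\kappa+a)^2\Big(1+\frac{\kappa^2+a\kappa}{|A|}\Big).$$

At $\kappa=0$ this gives $H'=(4a+a^3/|A|)\kappa'$, so $\kappa'\ne0$. Hopf's theorem therefore provides admissible periodic solutions of arbitrarily small amplitude, with normalized frequency tending to $\sqrt{|A|}$.

Because $F_\delta G_\sigma<0$, the $\sigma$ and $\delta$ components of $V$ in (2) are nonzero and in quadrature. After centring and division by $\alpha$, the orbit in the $(\sigma,\delta)$ plane tends to a nondegenerate ellipse. By (2) and (11), the convergence holds with two time derivatives. This has the following consequence.

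**(F5)** Let a smooth real function of $(\sigma,\delta,\vartheta)$ have nonzero gradient in $(\sigma,\delta)$ at the bifurcation point. For small $\alpha$, its time derivative along the orbit has exactly two zeros per period.

In particular the current is nonconstant, since $\partial_\sigma(ue^{j\sigma})=je^{j\sigma}(1+2cu)/c\ne0$.

*2) Equilibria.* Let $\varepsilon=-1$ and assume (5). For $0\le r\le0.04$, let $q(r)>1$ be the unique solution of

$$N\,(q-r)^2=\ell^2,\qquad N=q(q-1).$$

Since $|\ell|\le1/8$, one has $q-1<N<0.017$. Also $a^2\le4\ell^2\le4.2N$.

For $r>0$, define $\delta\in(0,\pi/2)$, $\rho$ and $\sigma$ by

$$X=q,\qquad Y=\operatorname{sign}(\ell)\sqrt N,\qquad w=\frac r{q-1},\qquad\rho e^{j\sigma}=s(X+jY).$$

Then (12) gives $G=0$ and $F=Y(q-r)=\ell$. This is a branch of equilibria for one fixed machine and load. Among the constants in (10) and (11), only the integration constant $\rho$ varies with $r$. Along the branch,

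$$|u|^2=(2q-1)(q-1+r)<1.034\times0.057<\tfrac1{16},$$

and (13) gives

$$A=q,\qquad H=(4q-1)(2N-r+2r^2).\tag{17}$$

*3) Crossing.* At $r=0$, formula (17) gives $H\ge6N>a^2$. At $r=0.04$ it gives $H<0$, because $2N<0.034<r-2r^2$. Implicit differentiation yields

$$0<q'\le N'=\frac{2N(1-q')}{q-r}<0.04,$$

and hence

$$H'=4q'(2N-r+2r^2)+(4q-1)(2N'-1+4r)\le0.16\times0.034-3\times0.76<0.$$

So (16) holds at exactly one $r\in(0,0.04)$. The limiting frequency is $\sqrt q\in(1,1.01)$.

At this point $r-2r^2=2N-a^2/(4q-1)$, which implies $0.6N\le r\le2N/0.92$. Since $w=qr/N$, one gets $0.6\le w\le2.3$. Therefore $\pi/3<2\delta<2\pi/3$.

*4) The observability vector.* By (10), the two observability vectors divided by $\psi_r$ are

$$\Psi_{1,2}=1+ue^{\mp j\delta}=\frac{\rho e^{j\theta_{2,1}}\pm js^2}{sc}.$$

Differentiating with respect to $\theta_k$, with the other angle fixed, gives

$$\frac{\partial(\theta_k-\arg\Psi_k)}{\partial\theta_k}=1-\operatorname{Re}\frac1{\Psi_k}=\frac{xc+|u|^2\pm ys}{|\Psi_k|^2}.$$

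At the bifurcation point, $|ys|=\sqrt{qr}$ and $xc=q-1<1.7r$. Thus

$$0<xc+|u|^2<5r\le\sqrt r<|ys|,$$

and neither derivative vanishes. By (F5), $\omega-\dot\theta_{\mathcal O}$ has exactly two zeros per period on each trajectory.

*5) Excitation.* Let $L_0=(L_d+L_q)/2$. Equations (3) and (10) give

$$\Lambda:=\frac{\lambda_1-L_0i}{\psi_r}=\frac{e^{j\sigma}}{2c}+\rho\cot2\delta+j\rho.$$

Here $e^{-j\sigma}\Lambda_\sigma=j/(2c)$ and $\operatorname{Re}(e^{-j\sigma}\Lambda_\delta)=(s^2-X)/(2sc^2)$. The latter is nonzero because $X=q>1$. So $\Lambda$ is a local diffeomorphism, and it maps the small orbits to curves that lie on no straight line.

Its time derivative is proportional to $v-R_si-L_0\,di/dt$. This periodic signal therefore spans the plane over each period, which means that it is persistently exciting.

The main result can now be stated.

**Theorem 4.** *Let a PMSM have $L_d<L_q$ and $f_v>0$, and let its load satisfy (5). Then there are pairs of admissible, indistinguishable, periodic trajectories, both with this load, such that:*

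1. *the currents are nonconstant, and the currents and positions oscillate with arbitrarily small amplitude;*
2. *the frequency lies strictly between $\Omega_*$ and $1.01\,\Omega_*$;*
3. *$\pi/3<\theta_1-\theta_2<2\pi/3$ at all times;*
4. *on each trajectory, $\omega\ne\dot\theta_{\mathcal O}$ except at two instants per period;*
5. *the signal $v-R_si-L_0\,di/dt$ is persistently exciting.*

*Together with Theorem 3, this gives $\Omega_*<\Omega_c\le4\Omega_*$.*

An observer receives the same data on both trajectories. At every instant, its error therefore exceeds $30$ electrical degrees on at least one of them.

Item 4 is the most that a periodic vibration about standstill can achieve, since $\theta-\theta_{\mathcal O}$ has a maximum and a minimum in each period.

Item 5 is condition C1 of [9, Prop. 2], which implies the excitation hypothesis of [9], [10] for each value of the filter constant. Their boundedness and small-current hypotheses also hold here. The convergence statements of those papers (Proposition 1 in each arXiv version) therefore need a stronger hypothesis.

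### G. Role of the assumptions

*1) Nonzero load.* If $T_l=0$, two PMSM rotors at rest at $\theta$ and $\theta+\pi$ are indistinguishable under any $d$-axis current. For the WRSM, take $\sigma=i_y=0$ and let $\delta$ oscillate slightly about $\pi/4$. The currents

$$i_x=-\frac{\mathcal D_b\delta}{K\rho_0},\qquad M_fi_f=\frac{\rho_0}s-L_\delta ci_x$$

solve (6) and (7) with $h=0$, at any frequency.

*2) Current limit.* For the salient PMSM, take $\rho=0$, a constant $\delta\in(0,\pi/2)$ and $u=-1/c$. Both active fluxes vanish, and both rotors can turn at the speed $-\tau/b$ with the same rotating current. So in Theorem 2, for $L_d>L_q$, the constant $1/4$ of (4) cannot be replaced by a number larger than $1$.

*3) Known load.* Let $\varepsilon=1$, assume (5), and allow the second trajectory its own constant load $\ell_2$. In (11), $F-\ell$ and $G$ become $F-(\ell+\ell_2)/2$ and $G-(\ell-\ell_2)/2$. The Jacobian (13) and the criterion (16) are unchanged. The equilibria are given by (10) and

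$$\ell=(X+ys)(yc-xs),\qquad\ell_2=(X-ys)(yc+xs).$$

Put $y_0=a/\sqrt6$. Near $(y,\delta)=(y_0,\pi/2)$, the first equation defines $x$ analytically, with value $x_0=-\ell/(1+y_0)\ne0$ at that point. The second equation then defines $\ell_2$. Moreover $x_0^2+y_0^2\le5\ell^2/3<1/16$.

By (13), $cA$ and $cF_\delta G_\sigma$ extend analytically to $c=0$, where they equal $-x$ and $-6xy^2$. Take $\delta$ near $\pi/2$, on the side where $x_0/c>0$. Then $A<0$, and $H=F_\delta G_\sigma/A$ extends analytically with value $6y^2$ at $c=0$.

By the implicit function theorem, for each such $\delta$ condition (16) holds with the parameter $\vartheta=y$, at a point near $y_0$. The frequency $\sqrt{|A|}\sim\sqrt{x_0/c}$ tends to infinity as $c\to0$. This proves the following.

**Theorem 5.** *Let a PMSM have $L_d>L_q$ and $f_v>0$, and let its load satisfy (5). There are admissible periodic trajectories, with nonconstant currents and arbitrarily high frequency, each indistinguishable from a distinct trajectory with another constant load.*

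The second rotor is nearly reversed and its load has the opposite sign. Theorem 5 is thus an exact, loaded version of the familiar polarity ambiguity.

## V. Illustrative Example

The experimental motor of [9] has $p=3$, $\psi_r=0.59$ Wb, $L_d=7.6$ mH, $L_q=12.9$ mH and a rated torque of $6.2$ N·m. Take $J=0.01$ kg·m² and $f_v=10^{-3}$ N·m·s. The values below come from the formulas of Section IV; no simulation is involved.

| Quantity | Value |
|---|---|
| Current limit (4) | $27.8$ A |
| Load range (5) | $0.05$ to $36.9$ N·m |
| Lower bound $\Omega_*/2\pi$ | $47.4$ Hz |
| Upper bound $4\Omega_*/2\pi$ | $190$ Hz |

At rated torque, the bifurcation occurs at $q-1\approx4.40\times10^{-4}$ and $r\approx8.82\times10^{-4}$. The mean stator current is $4.05$ A and the two rotors are about $109.5$ electrical degrees apart. Their operating points $(i_d,i_q)$ are approximately $(3.26,\,2.41)$ A and $(-3.36,\,2.27)$ A.

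The frequency $\Omega_*$ has a simple interpretation. Neglecting load and friction, a small $q$-axis current of frequency $\Omega$ displaces the rotor by $-K\psi_ri_q/\Omega^2$. The apparent $q$-axis inductance is then $L_q-K\psi_r^2/\Omega^2$. It can equal $L_d$ only if $L_d<L_q$, and it does so at $\Omega_*$. This small-signal rotor response is well known from low-frequency injection methods [14]. Theorem 4 shows that under load and friction it gives rise to an exact, permanent ambiguity of the nonlinear model.

## VI. Conclusions

With positive friction, a known nonzero constant load and the current limit (4), the injection principle of [3] becomes global for the WRSM and for the PMSM with $L_d\ge L_q$: any nonconvergent current suffices.

For $L_d<L_q$ and loads in the range (5), neither a vibrating observability vector nor persistent excitation is enough. The frequency above which all nonconstant periodic waveforms succeed lies between $\Omega_*$ and $4\Omega_*$.

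The exact value of $\Omega_c/\Omega_*$, and the largest current limit for which Theorem 2 holds, remain open.
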